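# Convex Neighborhoods of the Central Path in Convex Quadratic Symmetric Cone Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine which neighborhoods of a $\mu$-center are convex in every convex quadratic optimization problem over a symmetric cone of rank $r$. Among those defined by a closed and bounded condition on the eigenvalues of the Nesterov–Todd scaled vector $v$, they are exactly the ones given by intersections of Euclidean balls with nonnegative centers. In particular, the neighborhood $\|e-v\|_F\le\tau$ is convex for every $\tau$. For a linear complementarity problem, let $\rho$ be the radius up to which this neighborhood is convex for all right-hand sides. We prove that $\rho=\infty$ characterizes monotonicity and that, on the orthant, $\rho>0$ characterizes sufficient matrices. Given $\rho>0$ and a starting point close enough to the central path, a corrector–predictor method needs $O((1+1/\rho)\sqrt r\log(r\mu^0/\epsilon))$ iterations. This bound is never of larger order than the usual one for Cartesian $P_*(\kappa)$ problems, can be smaller by a factor of order $\sqrt r$, and covers some problems that are not Cartesian $P_*(\kappa)$ for any $\kappa$.

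## 1 Introduction

This paper studies the shape of the sets in which path-following interior-point methods keep their iterates. For convex quadratic symmetric cone optimization (CQSCO), Kheirfam [1] gave a corrector–predictor method whose iterates $(x,s)$ satisfy $\|e-v\|_F\le\tau$, where $v$ is the Nesterov–Todd (NT) scaled vector. This condition describes a ball in $v$. However, $v$ depends nonlinearly on $(x,s)$, and it is in $(x,s)$ that the steps are straight. We ask whether this neighborhood is convex for a fixed barrier parameter $\mu$, which other neighborhoods are convex, and what convexity implies about a problem.

Nesterov and Todd [2] introduced the scaling used here, and Schmieta and Alizadeh [3] developed its Jordan algebraic analysis. Darvay [4] used the measure $\|e-v\|$ in linear optimization, and Wang and Bai [5] carried it over to symmetric cones. The corrector of [1] goes back to Zhang and Xu [6]. Peng et al. [7] and Bai et al. [8] studied proximity measures built from kernel functions. Convexity of such measures as functions of $v$ is well understood; see Baes [9]. Along a search direction, the usual analysis replaces the measure by a convex majorant.

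Several results are closer to our question. For linear optimization, Nesterov [10] built his parabolic target space on the convexity of the constraints $x_is_i\ge v_i^2$. For matrices, the trace of $v$ is a multiple of the fidelity of Uhlmann [11], whose concavity follows from a variational formula of Alberti [12]. For real symmetric matrices, the eigenvalues of $v$ are symplectic eigenvalues, and the sum of the $k$ smallest is known to be concave; see Hiroshima [13] and Bhatia and Jain [14]. These facts underlie the sufficiency part of our classification. Polyak [15] showed that regular smooth maps take small balls to convex sets, with a radius that depends on the map.

Beyond the monotone case, Kojima et al. [16] introduced the $P_*(\kappa)$ linear complementarity problem (LCP), and Väliaho [17] proved that its matrices are exactly the sufficient ones. Luo and Xiu [18] defined the Cartesian $P_*(\kappa)$ class over symmetric cones. For this class, Wang and Lesaja [19] obtained the bound $O((1+\kappa)\sqrt r\log(r/\epsilon))$. Over a simple algebra, such as that of symmetric matrices, the class contains only monotone problems.

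We prove the following results, which to our knowledge are new.

- We classify the closed eigenvalue conditions that give convex neighborhoods in all CQSCO problems (Theorem 3.1). For $r\ge3$, we also classify the $C^2$ kernel functions with this property (Theorem 3.2).
- For an arbitrary LCP over a symmetric cone, we bound the convexity radius $\rho$ from both sides (Theorem 4.1). This gives geometric characterizations of monotone problems and of sufficient matrices.
- We show that $\rho>0$ is enough for the method of [1] to work from a well-centered starting point, with $1/\rho$ in the place of $\kappa$ (Theorem 5.1). This covers the Cartesian $P_*(\kappa)$ extension suggested in [1], as well as a class of nonmonotone semidefinite LCPs (Corollary 5.1).

Section 2 collects the algebraic tools. Section 3 contains the classification, and Sect. 4 treats the convexity radius. The algorithm is analyzed in Sect. 5, and Sect. 6 concludes the paper.

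## 2 Euclidean Jordan Algebra

We first fix the notation. The standard facts below can be found in [20].

Let $(\mathcal J,\circ)$ be a Euclidean Jordan algebra of rank $r$, with identity $e$, cone of squares $\mathcal K$, inner product $\langle x,s\rangle=\mathrm{Tr}(x\circ s)$ and norm $\|\cdot\|_F$. We write $x\preceq s$ if $s-x\in\mathcal K$. Each $x$ has a decomposition $x=\sum_i\lambda_i(x)c_i$ in a Jordan frame. The eigenvalues are always listed in **increasing** order, and $\lambda(x)$ is the vector they form. We have $\|x\circ y\|_F\le\max_i|\lambda_i(x)|\,\|y\|_F$. The all-one vector of $\mathbb R^r$ is $\mathbf 1$.

Put $L(x)y:=x\circ y$ and $P(x):=2L(x)^2-L(x^2)$. For $u\in\operatorname{int}\mathcal K$, the operator $P(u)$ is positive definite and maps $\mathcal K$ onto itself. Moreover,
$$P(u)^\alpha=P(u^\alpha),\qquad P(\exp(h/2))=\exp L(h),$$
$$(P(u)x)^{-1}=P(u)^{-1}x^{-1},\qquad \det(P(u)x)=(\det u)^2\det x .$$

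For $x,s\in\operatorname{int}\mathcal K$, the scaling point is the unique $w\in\operatorname{int}\mathcal K$ with $P(w)s=x$. It depends smoothly on $(x,s)$. For $\mu>0$, define
$$v:=\frac{P(w)^{-\frac12}x}{\sqrt\mu}=\frac{P(w)^{\frac12}s}{\sqrt\mu},\qquad \sigma(x,s;\mu):=\|e-v\|_F. \tag{1}$$
Thus $\mu\|v\|_F^2=\langle x,s\rangle$.

**Lemma 2.1** (Proposition 21 in [3], Proposition 3.2.4 in [21]) *The elements $\mu v^2$ and $P(x^{1/2})s$ have the same eigenvalues. These eigenvalues do not change when $(x,s)$ is replaced by $(P(u)x,P(u)^{-1}s)$, $u\in\operatorname{int}\mathcal K$.*

Let $G$ be the group of transformations of $\mathcal J\times\mathcal J$ generated by the maps $(x,s)\mapsto(P(u)x,P(u)^{-1}s)$. It preserves $\langle x,s\rangle$ and, on interior pairs, $\lambda(v)$ and $\sigma$.

**Lemma 2.2** (See [22]) *Let $x,y\in\mathcal J$ and $u\in\operatorname{int}\mathcal K$.*

(i) *If $x\preceq y$, then $\lambda_i(x)\le\lambda_i(y)$ for all $i$.*

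(ii) *The elements $x$ and $P(u)x$ have the same numbers of positive, zero and negative eigenvalues.*

**Lemma 2.3** (Lemma 30 in [3]) *If $x,s\in\operatorname{int}\mathcal K$, then $\|P(x^{1/2})s-e\|_F\le\|x\circ s-e\|_F$.*

**Lemma 2.4** (Lemma 4.1 in [5]) *Let $x,s\in\operatorname{int}\mathcal K$, and suppose that $y(\alpha):=(x+\alpha\Delta x)\circ(s+\alpha\Delta s)\in\operatorname{int}\mathcal K$ for all $\alpha\in[0,1]$. Then $x+\Delta x,\ s+\Delta s\in\operatorname{int}\mathcal K$.*

We use the last two lemmas in the following combined form.

**Lemma 2.5** *Under the assumptions of Lemma 2.4, let $\|y(1)/\mu-e\|_F\le\delta<1$. Then*
$$\sigma(x+\Delta x,s+\Delta s;\mu)\le\chi(\delta):=\frac{\delta}{1+\sqrt{1-\delta}}\le\delta .$$

*Proof* By Lemmas 2.1 and 2.3, the new scaled vector satisfies $\|v^2-e\|_F\le\delta$. Hence $\lambda_i(v)\ge\sqrt{1-\delta}$. It remains to use $|1-\lambda_i|=|1-\lambda_i^2|/(1+\lambda_i)$. □

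## 3 The Convex Neighborhoods

A CQSCO problem has the form
$$\min\left\{\langle c,x\rangle+\tfrac12\langle x,Qx\rangle:\ Ax=b,\ x\in\mathcal K\right\}, \tag{P}$$
where $Q$ is self-adjoint and positive semidefinite, and $A$ has $m\ge0$ independent rows. Its strictly feasible primal–dual pairs form the convex set
$$\mathcal F:=\{(x,s):\ x,s\in\operatorname{int}\mathcal K,\ Ax=b,\ A^Ty+s-Qx=c\text{ for some }y\}.$$
The neighborhood used in [1] is
$$\mathcal N(\tau,\mu):=\{(x,s)\in\mathcal F:\ \sigma(x,s;\mu)\le\tau\}. \tag{2}$$
More generally, a permutation-invariant set $C\subseteq\mathbb R^r_{++}$ defines
$$\mathcal N_C(\mu):=\{(x,s)\in\mathcal F:\ \lambda(v)\in C\}.$$
Dividing $x,s,b,c$ by $\sqrt\mu$ reduces any question about these sets to the case $\mu=1$. We take $\mu=1$ in the proofs of Sects. 3 and 4.

For $(x^t,s^t):=(x^0,s^0)+t(\Delta x,\Delta s)$, we have
$$\langle x^t,s^t\rangle=(1-t)\langle x^0,s^0\rangle+t\langle x^1,s^1\rangle-t(1-t)\langle\Delta x,\Delta s\rangle. \tag{3}$$
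Differences of feasible pairs satisfy $\langle\Delta x,\Delta s\rangle=\langle\Delta x,Q\Delta x\rangle\ge0$. Therefore $\|v\|_F^2$ is convex on $\mathcal F$.

### 3.1 A Concavity Property

The next lemma is the Jordan algebraic form of the concavity results in [12–14]. Its proof starts from an arithmetic–geometric mean inequality, which for matrices is due to Bhatia and Kittaneh [23].

**Lemma 3.1** *Let $a_1\ge\dots\ge a_r\ge0$ and $\Lambda_a(y):=\sum_ia_i\lambda_i(y)$. For $\mu=1$,*
$$2\Lambda_a(v)=\min_{u\in\operatorname{int}\mathcal K}\Lambda_a\left(P(u)^{-\frac12}x+P(u)^{\frac12}s\right), \tag{4}$$
*and the minimum is attained at $u=w$. Moreover, $\Lambda_a(v)$ is a concave function of $(x,s)\in\operatorname{int}\mathcal K\times\operatorname{int}\mathcal K$.*

*Proof* Fix $i$ and let $t:=\lambda_i(v)$. By Lemma 2.1, the $i$th eigenvalue of
$$P(x^{\frac12})(s-t^2x^{-1})=P(x^{\frac12})s-t^2e$$
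is zero. Lemma 2.2(ii) then gives $\lambda_i(s-t^2x^{-1})=0$. Since $x+t^2x^{-1}\succeq2te$, we have $x+s-2te\succeq s-t^2x^{-1}$. By Lemma 2.2(i),
$$\lambda_i(x+s)\ge2\lambda_i(v).$$
The pair $(P(u)^{-1/2}x,P(u)^{1/2}s)$ has the same $\lambda(v)$ as $(x,s)$. Applying the inequality to it proves "$\le$" in (4). Equality holds at $u=w$ by (1).

The sum of the $k$ smallest eigenvalues of $y=\sum_i\lambda_i(y)c_i$ equals
$$\min\{\langle y,z\rangle:\ 0\preceq z\preceq e,\ \mathrm{Tr}(z)=k\},$$
because the numbers $\langle c_i,z\rangle$ lie in $[0,1]$ and add up to $k$. This sum is therefore concave in $y$. So is $\Lambda_a$, being a nonnegative combination of such sums. Thus (4) is a minimum of concave functions of $(x,s)$. □

### 3.2 The Classification

The following theorem shows that the balls $\|\xi-a\|\le\tau$ with $a\ge0$, of which (2) is the case $a=\mathbf 1$, generate all bounded convex neighborhoods.

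**Theorem 3.1** *Let $\mathcal K$ be a symmetric cone of rank $r$. Let $C\subseteq\mathbb R^r_{++}$ be nonempty, permutation-invariant and closed in $\mathbb R^r_{++}$. The following are equivalent.*

(i) *The set $\mathcal N_C(\mu)$ is convex for every CQSCO problem over $\mathcal K$ and every $\mu>0$.*

(ii) *Whenever $\xi^0,\xi^1\in C$ and $t\in\,]0,1[$, the set $C$ contains every $\xi$ with*
$$\xi\ge(1-t)\xi^0+t\xi^1,\qquad \|\xi\|^2\le(1-t)\|\xi^0\|^2+t\|\xi^1\|^2. \tag{5}$$

(iii) *The set $C$ is the intersection of $\mathbb R^r_{++}$ with a family of closed Euclidean balls centered in $\mathbb R^r_+$ and half-spaces $\{\xi:a^T\xi\ge\beta\}$ with $a\in\mathbb R^r_+$.*

*If $C$ is bounded, then balls alone suffice in* (iii).

*Proof* (i)⇒(ii). Fix a Jordan frame and numbers $\gamma_i>0$, and put
$$x^0=s^0:=\sum_i\xi^0_ic_i,\qquad x^1:=\sum_i\gamma_i\xi_i^1c_i,\qquad s^1:=\sum_i\gamma_i^{-1}\xi_i^1c_i .$$
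The $i$th coordinates of $x^t$ and $s^t$ have the product
$$\left((1-t)\xi_i^0+t\xi_i^1\right)^2+t(1-t)\xi_i^0\xi_i^1\left(\gamma_i+\gamma_i^{-1}-2\right).$$
By the first inequality in (5), we can choose $\gamma_i$ so that this product equals $\xi_i^2$. The second inequality and (3) then give $\langle\Delta x,\Delta s\rangle\ge0$.

If $\langle\Delta x,\Delta s\rangle>0$, take no equality constraints and
$$Qz:=\frac{\langle\Delta s,z\rangle}{\langle\Delta x,\Delta s\rangle}\Delta s .$$
Otherwise take $Q:=0$ and the single constraint $\langle\Delta s,x\rangle=\langle\Delta s,x^0\rangle$, omitted if $\Delta s=0$. In either case, both pairs are feasible for $c:=s^0-Qx^0$, so they lie in $\mathcal N_C(1)$. By (i), so does $(x^t,s^t)$. This means that $\xi\in C$.

(ii)⇒(iii). Let $\Gamma$ be the convex hull of $\{(\xi,\|\xi\|^2):\xi\in C\}$. We first show that
$$(\eta,\nu)\in\Gamma,\quad \xi\ge\eta,\quad\|\xi\|^2\le\nu\quad\Longrightarrow\quad\xi\in C. \tag{6}$$
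By (ii), $C$ is convex. Hence $\eta\in C$, and we may assume $d:=\xi-\eta\ne0$.

There are finitely many weighted points of $C$ with mean $\eta$ and mean squared norm $\nu$. Take two of them, with weighted mean $\bar\xi$, and replace them by one point $\bar\xi+\alpha d$ carrying their total weight. Choose $\alpha\ge0$ so that its squared norm is the weighted mean of their squared norms. The new point lies in $C$ by (ii). This operation preserves the mean squared norm and moves the mean by a nonnegative multiple of $d$.

After finitely many such operations, one point $\eta+\alpha d\in C$ remains, and
$$\|\eta+\alpha d\|^2=\nu\ge\|\eta+d\|^2 .$$
Since $\eta,d\ge0$, this forces $\alpha\ge1$. Convexity of $C$ now proves (6).

Next, let $\xi\in\mathbb R^r_{++}\setminus C$. We claim that $(\xi,\|\xi\|^2)$ lies outside the closure of the convex set $\Gamma':=\Gamma+(\mathbb R^r_+\times\mathbb R_-)$. Otherwise, for each $\varepsilon>0$ there is $(\eta,\nu)\in\Gamma$ with
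$$\eta\le\xi^\varepsilon:=\xi+\varepsilon\mathbf 1,\qquad \nu\ge\|\xi\|^2-\varepsilon .$$
As $\|\eta\|^2\le\nu$, the segment from $\eta$ to $\xi^\varepsilon$ contains a point $\zeta$ with $\|\zeta\|^2=\min\{\nu,\|\xi^\varepsilon\|^2\}$. By (6), $\zeta\in C$. From $0\le\zeta\le\xi^\varepsilon$ we get
$$\|\xi^\varepsilon-\zeta\|^2\le\|\xi^\varepsilon\|^2-\|\zeta\|^2\to0\qquad(\varepsilon\to0),$$
which contradicts the closedness of $C$.

Strict separation now gives $a,\gamma,\beta$ such that
$$\gamma\nu-a^T\eta\le\beta<\gamma\|\xi\|^2-a^T\xi\qquad\text{for all }(\eta,\nu)\in\Gamma' .$$
The recession directions of $\Gamma'$ force $a\ge0$ and $\gamma\ge0$. The set
$$\{\eta:\ \gamma\|\eta\|^2-a^T\eta\le\beta\} \tag{7}$$
contains $C$ and excludes $\xi$. It is a ball with center $a/(2\gamma)$ if $\gamma>0$, and a half-space of the stated kind if $\gamma=0$. If $C$ is bounded, we can add a small $\varepsilon>0$ to $\gamma$ and $\varepsilon\sup_{\eta\in C}\|\eta\|^2$ to $\beta$, and so obtain a ball.

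(iii)⇒(i). Each member of the family has the form (7) with $a\ge0$ and $\gamma\ge0$. Since $C$ is permutation-invariant, $\lambda(v)\in C$ if and only if all permutations of $\lambda(v)$ lie in every member. Let $a^\downarrow$ be $a$ arranged in decreasing order. By the rearrangement inequality, the condition for one member reads
$$\gamma\|v\|_F^2-\Lambda_{a^\downarrow}(v)\le\beta .$$
The left-hand side is convex on $\mathcal F$ by (3) and Lemma 3.1. Hence $\mathcal N_C(1)$ is an intersection of convex sets. □

The next corollary answers our first question. It also shows that a convex neighborhood that bounds the eigenvalues of $v$ from above must be narrow.

**Corollary 3.1**

(i) *For every CQSCO problem and all $\tau,\mu>0$, the set $\mathcal N(\tau,\mu)$ is convex.*

(ii) *If $C$ satisfies the conditions of Theorem 3.1 and $\mathbf 1\in C\subseteq\,]0,\beta]^r$, then $\mathcal N_C(\mu)\subseteq\mathcal N(2\beta,\mu)$, whatever the rank.*

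*Proof* Part (i) follows from Theorem 3.1 applied to one ball with center $\mathbf 1$. For (ii), let $\xi\in C$. Raise the first coordinate of $(\mathbf 1+\xi)/2$ until the squared norm has grown by $\|\xi-\mathbf 1\|^2/4$. By (5), the resulting point lies in $C$. Hence $\|\xi-\mathbf 1\|^2/4\le\beta^2$. □

### 3.3 Kernel Functions

We turn to the proximity measures $\Psi(v):=\sum_i\psi(\lambda_i(v))$.

**Theorem 3.2** *Let $\mathcal K$ have rank $r\ge3$, and let $\psi$ be twice continuously differentiable on $]0,\infty[$. The following are equivalent.*

(i) *For every CQSCO problem over $\mathcal K$ and every $\mu>0$, $\Psi(v)$ is a convex function of $(x,s)\in\mathcal F$.*

(ii) *For every such problem and $\mu$, all sublevel sets of $\Psi(v)$ in $\mathcal F$ are convex.*

(iii) *There is a constant $\gamma\ge0$ such that $\psi'(t)/t\le\gamma\le\psi''(t)$ for all $t>0$.*

*The implication* (iii)⇒(i) *holds for every rank.*

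*Proof* Clearly (i) implies (ii). Assume (ii), and let $t,u>0$ and $0<\varepsilon<t$. The function $\sum_i\psi(\xi_i)$ has the same value at
$$\xi^0:=(t+\varepsilon,t-\varepsilon,u,1,\dots,1),\qquad \xi^1:=(t-\varepsilon,t+\varepsilon,u,1,\dots,1).$$
By Theorem 3.1(ii) with equal weights, the corresponding sublevel set contains $(t,t,u,1,\dots,1)$ and $(t,t,\sqrt{u^2+2\varepsilon^2},1,\dots,1)$. Therefore
$$\psi(t+\varepsilon)+\psi(t-\varepsilon)-2\psi(t)\ge\max\left\{0,\ \psi\left(\sqrt{u^2+2\varepsilon^2}\right)-\psi(u)\right\}.$$
Dividing by $\varepsilon^2$ and letting $\varepsilon\to0$ gives $\psi''(t)\ge\max\{0,\psi'(u)/u\}$. Thus (iii) holds with $\gamma:=\inf\psi''$.

Assume (iii). Then $h(t):=\psi(t)-\gamma t^2/2$ is convex and nonincreasing, and
$$\Psi(v)=\frac\gamma2\|v\|_F^2+\max_{0<\xi_1\le\dots\le\xi_r}\ \sum_i\left[h(\xi_i)+h'(\xi_i)(\lambda_i(v)-\xi_i)\right].$$
The numbers $a_i:=-h'(\xi_i)$ are nonnegative and nonincreasing in $i$. Each function under the maximum is therefore convex in $(x,s)$ by Lemma 3.1. This proves (i). □

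Condition (iii) holds for $(t-1)^2$, for $(t-1/t)^2$, and for every kernel $(t^2-1)/2+\psi_b(t)$ whose barrier term $\psi_b$ is convex and nonincreasing. For these measures, an exact line search, or the choice of the best combination of several feasible directions, is a convex problem.

The condition fails for $(t^2-1)^2$. Taking $t^2=0.4$ and $u^2=1.4$ in the proof shows that the classical neighborhood $\|v^2-e\|_F\le\beta$ can be nonconvex even with $\beta<1$.

## 4 The Convexity Radius

We now drop monotonicity. Let $\mathcal L\subseteq\mathcal J\times\mathcal J$ be any subspace with $\dim\mathcal L=\dim\mathcal J$, and consider the problem
$$\text{find }(x,s)\in\bar z+\mathcal L\quad\text{with}\quad x,s\in\mathcal K,\quad\langle x,s\rangle=0. \tag{LCP}$$
This includes the optimality conditions of (P). The standard LCP is the case where $\mathcal L$ is the graph of a linear map $M$. From now on, $\mathcal F$ is the set of interior pairs in $\bar z+\mathcal L$, and $\mathcal N(\tau,\mu)$ is given by (2).

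The *convexity radius* of $\mathcal L$ is
$$\rho:=\inf\{\tau>0:\ \mathcal N(\tau,\mu)\text{ is nonconvex for some }\bar z\text{ and }\mu\}\in[0,\infty].$$

Let $\mathcal D:=\bigcup_{g\in G}g\mathcal L$ be the set of scaled directions. For a pair $(d_x,d_s)$, write
$$p:=d_x+d_s,\qquad q:=d_x-d_s,\qquad\text{so that}\qquad 4\,d_x\circ d_s=p^2-q^2 .$$
Let $\kappa$ and $\omega$ be the least nonnegative constants such that
$$\langle d_x,d_s\rangle\ge-\kappa\|p\|_F^2,\qquad\|q^2\|_F\le\omega\|p\|_F^2\qquad\text{for all }(d_x,d_s)\in\mathcal D, \tag{8}$$
with the value $\infty$ if there is none. The first inequality is equivalent to $\|q\|_F^2\le(1+4\kappa)\|p\|_F^2$. Since $\|q^2\|_F\le\|q\|_F^2\le\sqrt r\|q^2\|_F$, we have $\omega\le1+4\kappa$, and the two constants are finite together.

Suppose that $\mathcal J$ has simple factors indexed by $j$, and put $\pi_j:=\langle\Delta x_j,\Delta s_j\rangle$. The Cartesian $P_*(\hat\kappa)$ property means that
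$$\sum_j\pi_j\ge-4\hat\kappa\sum_j\max\{\pi_j,0\}\qquad\text{for all }(\Delta x,\Delta s)\in\mathcal L .$$
The group $G$ preserves each $\pi_j$, and $\|p_j\|_F^2\ge4\max\{\pi_j,0\}$. Hence this property implies $\kappa\le\hat\kappa$. On the orthant, $4\max\{\pi_j,0\}$ is the infimum of $p_j^2$ over all scalings. There, $\kappa$ is exactly the handicap, that is, the least admissible $\hat\kappa$.

At a point of $\mathcal F$, the search direction with right-hand side $p$ is defined by
$$(\Delta x,\Delta s)\in\mathcal L,\qquad d_x+d_s=p,\qquad d_x:=\frac{P(w)^{-\frac12}\Delta x}{\sqrt\mu},\quad d_s:=\frac{P(w)^{\frac12}\Delta s}{\sqrt\mu}. \tag{9}$$
If $\kappa<\infty$, then $\|d_x\|_F^2+\|d_s\|_F^2\le(1+2\kappa)\|p\|_F^2$, so (9) has a unique solution. By Lemma 2.1,
$$\sigma(x+\alpha\Delta x,s+\alpha\Delta s;\mu)=\sigma(v+\alpha d_x,v+\alpha d_s;1).$$
The following lemma gives the first two derivatives of the square of this function.

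**Lemma 4.1** *Let $v\in\operatorname{int}\mathcal K$, $d_x,d_s\in\mathcal J$ and $f(\alpha):=\sigma(v+\alpha d_x,v+\alpha d_s;1)^2$. Then*
$$f'(0)=\langle v-e,p\rangle,\qquad\tfrac12f''(0)=\langle d_x,d_s\rangle+\max_{h\in\mathcal J}\left\{\langle q,h\rangle-\langle v,h^2\rangle\right\}. \tag{10}$$

*Proof* By (4) with $a=\mathbf 1$,
$$f(\alpha)=r+\langle v+\alpha d_x,v+\alpha d_s\rangle-\min_u\left\{\langle v+\alpha d_x,u^{-1}\rangle+\langle v+\alpha d_s,u\rangle\right\}.$$
For $u=\exp(\alpha h+O(\alpha^2))$, the expression in braces equals
$$2\,\mathrm{Tr}(v)+\alpha\,\mathrm{Tr}(p)+\alpha^2\left(\langle v,h^2\rangle-\langle q,h\rangle\right)+O(\alpha^3).$$
Hence, for every $h$,
$$f(\alpha)\ge f(0)+\alpha\langle v-e,p\rangle+\alpha^2\left(\langle d_x,d_s\rangle+\langle q,h\rangle-\langle v,h^2\rangle\right)+O(\alpha^3).$$
The minimum is attained at the scaling point, which is smooth in $\alpha$ and equals $e$ at $\alpha=0$. So equality holds for some $h$, and (10) follows. □

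To pass from local to global convexity, we need connectedness. We obtain it by following the corrector direction of [1] in continuous time.

**Lemma 4.2** *If $\kappa<\infty$, then $\{(x,s)\in\mathcal F:\sigma(x,s;1)<\tau\}$ is connected for every $\tau>0$.*

*Proof* First, $\mathcal F$ has at most one point with $\sigma=0$. Let $(x^0,s^0)$ and $(x^1,s^1)$ be two such points, so that $s^k=(x^k)^{-1}$. Choose $u\in\operatorname{int}\mathcal K$ with $P(u)s^0=x^1$. Inverting gives $P(u)s^1=x^0$, and hence $P(u)\Delta s=-\Delta x$. The pair $(P(u)^{-1/2}\Delta x,P(u)^{1/2}\Delta s)\in\mathcal D$ has $p=0$, so it vanishes.

Now start from any point of the set, and follow the smooth vector field given by (9) with $p=e-v$. By (10), $(\sigma^2)'=-\sigma^2$, so $\sigma(\alpha)=\sigma(0)\exp(-\alpha/2)$. Since $(\det v)^2=\det x\det s$,
$$(\log\det v)'=\tfrac12\langle v^{-1},e-v\rangle\ge-\tfrac12\log\det v .$$
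Thus $\det v$ is bounded away from zero. As $\lambda_r(v)\le1+\sigma(0)$, so is $\lambda_1(v)$.

It follows that $\pm d_x\preceq\beta\exp(-\alpha/2)v$ for some constant $\beta$, that is, $\pm x'\preceq\beta\exp(-\alpha/2)x$. Taking inner products with elements of $\mathcal K$ and integrating, we get
$$\exp(-2\beta)\,x(0)\preceq x(\alpha)\preceq\exp(2\beta)\,x(0).$$
The same argument applies to $s$. The trajectory therefore stays in a compact subset of $\mathcal F$ and exists for all $\alpha\ge0$. Its closure is a connected subset of the given set and contains the unique point with $\sigma=0$. This proves the lemma. □

The next lemma turns scaled directions into nonconvex neighborhoods.

**Lemma 4.3** *Let $v\in\operatorname{int}\mathcal K$, and let $(d_x,d_s)$ lie in the closure of $\mathcal D$. Suppose that both pairs $(v,v)\pm(d_x,d_s)$ are interior and have $\sigma<\|e-v\|_F$ for $\mu=1$. Then $\rho<\|e-v\|_F$.*

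*Proof* The hypotheses survive small perturbations, so we may assume $(d_x,d_s)\in g\mathcal L$ for some $g\in G$. Apply $g^{-1}$ to the two pairs and to their midpoint $(v,v)$. This gives three points in one translate of $\mathcal L$, with unchanged values of $\sigma$. For $\tau$ slightly smaller than $\|e-v\|_F$, the set $\mathcal N(\tau,1)$ contains the two endpoints but not the midpoint. □

We can now bound $\rho$ from both sides. Here $1/0=\infty$ and $1/\infty=0$.

**Theorem 4.1** *For every subspace $\mathcal L$ with $\dim\mathcal L=\dim\mathcal J$,*
$$\max\left\{\frac1{4\kappa},\frac1\omega\right\}\le\rho\le\frac{\sqrt r}{4\kappa},\qquad\omega\le26\max\left\{2,\frac1\rho\right\}. \tag{11}$$

*Proof* *The lower bound on $\rho$.* We may assume $\kappa<\infty$. Consider a point of $\mathcal F$ and a direction in $\mathcal L$. Taking $h=q/2$ in (10) gives
$$\tfrac12f''(0)\ge\tfrac14\left(\|p\|_F^2-\langle v-e,q^2\rangle\right)\ge\tfrac14(1-\omega\sigma)\|p\|_F^2 .$$
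Taking $h=q/(2+2\sigma)$ and using $v\preceq(1+\sigma)e$ gives
$$\tfrac12f''(0)\ge\langle d_x,d_s\rangle+\frac{\|q\|_F^2}{4(1+\sigma)}=\frac{\|p\|_F^2+4\sigma\langle d_x,d_s\rangle}{4(1+\sigma)}\ge\frac{1-4\kappa\sigma}{4(1+\sigma)}\|p\|_F^2 .$$
Put $\tau_0:=\max\{1/(4\kappa),1/\omega\}$. Then $\sigma^2$ is convex along every segment of $\mathcal F$ on which $\sigma\le\tau_0$.

We conclude by the argument of the Tietze–Nakajima theorem. Let $0<\tau<\tau_0$, let $U:=\{z\in\mathcal F:\sigma<\tau\}$, and fix $z\in U$. The points $z'\in U$ with $[z,z']\subseteq U$ form a nonempty open subset of $U$. This subset is also closed in $U$. Indeed, $\sigma\le\tau$ on a limit of such segments, so $\sigma^2$ is convex there and is bounded by its values at the endpoints. By Lemma 4.2, the subset is all of $U$. Hence $U$ is convex. Every $\mathcal N(\tau,1)$ with $\tau<\tau_0$ is an intersection of such sets, so $\rho\ge\tau_0$.

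*The upper bound on $\rho$.* Let $\kappa>0$ and $t>1/(4\kappa)$. Some pair in $\mathcal D$ satisfies
$$\|p\|_F^2+4t\langle d_x,d_s\rangle<0. \tag{12}$$
Following the idea of Kempf and Ness [24], replace this pair by a minimizer of $\|d_x\|_F^2+\|d_s\|_F^2$ on the closure of its $G$-orbit. The inner product $\langle d_x,d_s\rangle$ is unchanged and $\|p\|_F$ does not increase, so (12) still holds.

Differentiate the minimized function along the curve $(\exp(\alpha L(h))d_x,\exp(-\alpha L(h))d_s)$. This gives $\langle h,d_x^2-d_s^2\rangle=0$ for every $h$, that is, $p\circ q=0$.

By (12), $q\ne0$. Write $q=\sum_iq_ic_i$ in a Jordan frame, and put
$$e_q:=\sum_{q_i\ne0}c_i,\qquad q^\dagger:=\sum_{q_i\ne0}q_i^{-1}c_i,\qquad v:=e+te_q .$$
Then
$$f'(0)=t\langle e_q,p\rangle=t\langle q^\dagger,q\circ p\rangle=0 .$$
The concave maximum in (10) is attained where $2v\circ h=q$, which gives $h=q/(2+2t)$. Hence
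$$\tfrac12f''(0)=\frac{\|p\|_F^2+4t\langle d_x,d_s\rangle}{4(1+t)}<0 .$$
So $f$ has a strict local maximum at $0$. Lemma 4.3, applied to a small multiple of the pair, yields
$$\rho<t\|e_q\|_F\le t\sqrt r. \tag{13}$$
Now let $t$ decrease to $1/(4\kappa)$.

*The bound on $\omega$.* We may assume $\rho>0$. Let $0<\tau<\min\{\rho,\frac12\}$, and take a pair in $\mathcal D$ with $q\ne0$. Multiply it by a scalar so that
$$v:=\left(e+\tfrac14q^2\right)^{\frac12}\quad\text{satisfies}\quad\|e-v\|_F=\tau .$$
The elements $v\pm q/2$ are interior, and for either choice of sign,
$$\left(v\pm\tfrac12q\pm\tfrac\alpha2p\right)\circ\left(v\mp\tfrac12q\pm\tfrac\alpha2p\right)=e\pm\alpha\,v\circ p+\tfrac{\alpha^2}4p^2 .$$
At $\alpha=1$, the two factors are $v\pm d_x$ and $v\pm d_s$.

Suppose that $\|p\|_F\le5\tau/8$. For $\alpha\in[0,1]$, the distance of the product from $e$ is then at most
$$(1+\tau)\|p\|_F+\tfrac14\|p\|_F^2\le\left(\tfrac{15}{16}+\tfrac{25}{512}\right)\tau<\tau .$$
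Lemmas 2.4, 2.5 and 4.3 give $\rho<\tau$, a contradiction. Hence $\|p\|_F>5\tau/8$. On the other hand,
$$\|q^2\|_F=4\|v^2-e\|_F\le4(2+\tau)\tau\le10\tau .$$
Thus $\omega\le26/\tau$. Letting $\tau$ increase to $\min\{\rho,\frac12\}$ completes the proof. □

**Corollary 4.1**

(i) *The subspace $\mathcal L$ is monotone, that is, $\langle\Delta x,\Delta s\rangle\ge0$ on $\mathcal L$, if and only if $\rho=\infty$.*

(ii) *A real square matrix is sufficient if and only if its LCP over the orthant has $\rho>0$.*

(iii) *In a Cartesian $P_*(\hat\kappa)$ problem, $\mathcal N(\tau,\mu)$ is convex whenever $0<\tau<1/(4\hat\kappa)$.*

*Proof* By (11), $\rho=\infty$ exactly when $\kappa=0$, and $\rho>0$ exactly when $\kappa<\infty$. The first statement is (i). The second gives (ii), because a matrix is sufficient if and only if its handicap is finite [17]. Part (iii) follows from $\kappa\le\hat\kappa$. □

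The following example shows that the bound $1/(4\kappa)$ is attained and that the factor $\sqrt r$ has the right order.

**Example 4.1** On the orthant with coordinates $0,1,\dots,n$, let $\gamma>1/n$ and
$$(Mx)_0:=x_0,\qquad(Mx)_i:=x_i+2\sqrt\gamma\,x_0\quad(1\le i\le n).$$
Then $\pi_0=\Delta x_0^2$ and $\pi_i\ge-\gamma\pi_0$, with equality for $\Delta x_i=-\sqrt\gamma\,\Delta x_0$. Hence $1+4\kappa=n\gamma$.

For $n=1$, the direction $\Delta x=(1,-\sqrt\gamma)$ has $p=(2,0)$ and $q=(0,-2\sqrt\gamma)$. It satisfies $p\circ q=0$, $\|e_q\|_F=1$, and (12) for every $t>1/(4\kappa)$. By (11) and (13), $\rho=1/(4\kappa)$.

For general $n$, every scaled direction has $4\pi_0\le p_0^2$. Therefore $q_0^2\le p_0^2$ and $q_i^2=p_i^2-4\pi_i\le p_i^2+\gamma p_0^2$, which gives $\omega\le1+\gamma\sqrt n$. With $n\ge2$ and $\gamma=1/\sqrt n$, we obtain
$$\rho\ge\tfrac12,\qquad\text{although}\qquad4\kappa=\sqrt n-1 .$$

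## 5 The Corrector–Predictor Algorithm

In this section, we show that convexity of the neighborhoods is enough to run the method of [1] on (LCP). Assume $\rho>0$, and fix a finite number $\Omega\ge\max\{1,\omega\}$. By Theorem 4.1, we may take $\Omega=26\max\{2,1/\rho\}$. We may also take $\Omega=1+4\kappa$. System (9) is uniquely solvable, and by (8),
$$\|d_x\circ d_s\|_F\le\tfrac14\left(\|p^2\|_F+\|q^2\|_F\right)\le\tfrac\Omega2\|p\|_F^2. \tag{14}$$
The method is stated in Fig. 1. Once (14) is available, its analysis follows the pattern of [1].

> **Input:** an accuracy $\epsilon>0$; the parameters $\tau:=1/(4\Omega)$ and $\theta:=\tau/\sqrt r$; a pair $(x^0,s^0)\in\mathcal N(\tau,\mu^0)$.
>
> Set $(x,s,\mu):=(x^0,s^0,\mu^0)$. While $\langle x,s\rangle>\epsilon$, repeat:
>
> 1. *Corrector.* Solve (9) with $p=e-v$, and add $(\Delta x,\Delta s)$ to $(x,s)$.
> 2. *Predictor.* At the new point, solve (9) with $p=-v$, and add $\theta(\Delta x,\Delta s)$ to $(x,s)$.
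> 3. Replace $\mu$ by $(1-\theta)\mu$.

**Fig. 1** The method of [1] with parameters determined by $\Omega$

### 5.1 The Affine-Scaling Step

The first lemma controls the predictor together with the update of $\mu$.

**Lemma 5.1** *Let $(x,s)\in\mathcal F$, $\sigma:=\sigma(x,s;\mu)$ and*
$$\delta:=(2+\sigma)\sigma+\frac{\Omega r\theta^2(1+\sigma)^2}{2(1-\theta)}<1 .$$
*Then the predicted pair $(x^p,s^p)$ lies in $\mathcal F$, and $\sigma(x^p,s^p;(1-\theta)\mu)\le\chi(\delta)$.*

*Proof* For $p=-v$ and $\alpha\in[0,1]$,
$$\frac{(v+\alpha\theta d_x)\circ(v+\alpha\theta d_s)}{1-\alpha\theta}=v^2+\frac{\alpha^2\theta^2}{1-\alpha\theta}\,d_x\circ d_s .$$
We have $\|v^2-e\|_F\le(2+\sigma)\sigma$ and $\|p\|_F^2\le r(1+\sigma)^2$. By (14), the right-hand side is within distance $\delta$ of $e$, so it is interior. Lemmas 2.4 and 2.5, applied to the scaled pair, give the result. □

### 5.2 The Corrector Step

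The second lemma treats the full corrector step.

**Lemma 5.2** *Let $(x,s)\in\mathcal F$, $\sigma:=\sigma(x,s;\mu)$ and $(2+\sigma)\sigma+\Omega\sigma^2/2<1$. Then the corrected pair $(x^+,s^+)$ lies in $\mathcal F$, and*
$$\sigma(x^+,s^+;\mu)\le\chi\left(\sigma+\tfrac\Omega2\sigma^2\right).$$

*Proof* For $p=e-v$ and $\alpha\in[0,1]$,
$$(v+\alpha d_x)\circ(v+\alpha d_s)=(1-\alpha)v^2+\alpha v+\alpha^2d_x\circ d_s .$$
By (14), its distance from $e$ is at most $(2+\sigma)\sigma+\Omega\sigma^2/2<1$. For $\alpha=1$, the distance is at most $\sigma+\Omega\sigma^2/2$. Now apply Lemmas 2.4 and 2.5. □

### 5.3 Checking the Parameters

Suppose that $\sigma\le\tau$ at the start of an iteration. Note that $\tau\le\frac14$, $\theta\le\frac14$ and $\Omega\tau^2=\tau/4$. Lemma 5.2 applies and gives
$$\sigma(x^+,s^+;\mu)\le\chi\left(\tfrac98\tau\right)\le\frac{9\tau/8}{1+\sqrt{23/32}}\le0.61\,\tau\le0.1525 .$$
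At the corrected point, the number $\delta$ of Lemma 5.1 satisfies
$$\delta\le2.1525\cdot0.61\,\tau+\tfrac16(1.1525)^2\tau\le1.54\,\tau\le0.385 .$$
Therefore $\chi(\delta)\le0.87\,\tau$. Both steps are strictly feasible, and the next iteration again starts with $\sigma\le\tau$.

### 5.4 Complexity Bound

**Theorem 5.1** *Let $\rho>0$, $\max\{1,\omega\}\le\Omega<\infty$, $(x^0,s^0)\in\mathcal N(1/(4\Omega),\mu^0)$ and $0<\epsilon\le r\mu^0/2$. The algorithm returns a pair in $\mathcal F$ with $\langle x,s\rangle\le\epsilon$ after at most*
$$\left\lceil4\Omega\sqrt r\log\frac{2r\mu^0}{\epsilon}\right\rceil$$
*iterations. For $\Omega=26\max\{2,1/\rho\}$, this number is*
$$O\left(\left(1+\frac1\rho\right)\sqrt r\log\frac{r\mu^0}\epsilon\right).$$

*Proof* By Sect. 5.3, the algorithm is well defined. After $k$ iterations,
$$\langle x,s\rangle=\mu\|v\|_F^2\le r(1+\tau)^2(1-\theta)^k\mu^0\le2r\mu^0\exp(-k\theta).$$
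Since $1/\theta=4\Omega\sqrt r$, the result follows. □

For a Cartesian $P_*(\hat\kappa)$ problem, $1/\rho\le4\hat\kappa$, so we recover the order of the bound in [19]. In Example 4.1 with $\gamma=1/\sqrt n$, the factor in front of the logarithm is $O(\sqrt r)$, whereas the handicap gives $O(r)$. That matrix can be made monotone by a row scaling, which changes the central path. The next application concerns a simple algebra, where there are no separate factors to rescale.

### 5.5 A Class of Nonmonotone Semidefinite Problems

Let $\mathcal J$ be the algebra of real symmetric $r\times r$ matrices. Given $R\in\mathcal J$, consider
$$X\succeq0,\qquad S=BXB^T+R\succeq0,\qquad\langle X,S\rangle=0, \tag{15}$$
where $B$ is real and $H:=(B+B^T)/2$ is positive definite. Unique solvability for such two-sided multiplications was studied by Gowda et al. [25]. Write $B=H^{1/2}(I+N)H^{1/2}$ with $N$ skew-symmetric.

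Problem (15) need not be monotone. If $B$ is the plane rotation by $\varphi\in\,]\pi/4,\pi/2[$ and $X=\operatorname{diag}(1,-1)$, then $\langle X,BXB^T\rangle=2\cos2\varphi<0$. As $\mathcal J$ is simple, this problem is not Cartesian $P_*(\hat\kappa)$ for any $\hat\kappa$.

We use the following result, in which $\|\cdot\|_2$ is the spectral norm.

**Lemma 5.3** (Crouzeix and Palencia [26]) *Let $E$ be a square matrix with numerical range $W$. Let $F=(f_{ij})$ be a matrix-valued rational function without poles in $W$. Then the block matrix $(f_{ij}(E))$ has spectral norm at most $(1+\sqrt2)\max_{z\in W}\|F(z)\|_2$.*

**Corollary 5.1** *Problem* (15) *has $1+4\kappa\le\Omega:=34(1+\|N\|_2^2)$, and hence $\rho>0$. Put*
$$\hat X:=H^{-\frac12}(I-N^2)^{-\frac12}H^{-\frac12},\qquad\sqrt{\mu^0}:=\max\left\{1,\ 4\Omega\|\hat X^{\frac12}R\hat X^{\frac12}\|_F\right\}.$$
*For $0<\epsilon\le r\mu^0/2$, the algorithm started at $X^0:=\sqrt{\mu^0}\hat X$ finds a feasible pair with $\langle X,S\rangle\le\epsilon$ in*
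$$O\left((1+\|N\|_2^2)\sqrt r\log\frac{r\mu^0}\epsilon\right)$$
*iterations.*

*Proof* Let $\varphi:=\arctan\|N\|_2$. Every pair in $\mathcal D$ satisfies $d_s=Ed_xE^T$, where $E=T^TBT$ for some real invertible $T$. The numerical range $W$ of $E$ lies in the sector $|\arg z|\le\varphi$.

For $z\in W$, the numerical range of $zE$ lies in the sector of half-angle $2\varphi$. The distance from $-1$ to this sector is $1$ if $\varphi\le\pi/4$, and $\sin2\varphi$ otherwise. In both cases it is at least $\cos\varphi$. Hence $F(z):=(I+zE)^{-1}$ satisfies $\|F(z)\|_2\le1/\cos\varphi$ on $W$. Lemma 5.3 gives
$$\|(I+E\otimes E)^{-1}\|_2\le\frac{1+\sqrt2}{\cos\varphi}.$$
Since $p=(I+E\otimes E)d_x$ and $q=2d_x-p$, we obtain
$$\|q\|_F^2\le\frac{(3+2\sqrt2)^2}{\cos^2\varphi}\|p\|_F^2\le\Omega\|p\|_F^2 .$$
This proves the first claim.

Direct multiplication gives $B\hat XB^T=\hat X^{-1}$. For $S^0:=BX^0B^T+R$, it follows that
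$$\frac{(X^0)^{\frac12}S^0(X^0)^{\frac12}}{\mu^0}=I+\frac{\hat X^{\frac12}R\hat X^{\frac12}}{\sqrt{\mu^0}} .$$
The last term has norm at most $1/(4\Omega)$. Thus $S^0$ is positive definite, and Lemma 2.1 gives $\sigma(X^0,S^0;\mu^0)\le\|v^2-e\|_F\le1/(4\Omega)$. Theorem 5.1 completes the proof. □

## 6 Conclusions

We classified the closed eigenvalue conditions that give convex neighborhoods of a $\mu$-center in all CQSCO problems. The bounded ones are intersections of weighted versions of the condition $\|e-v\|_F\le\tau$. For general LCPs over symmetric cones, the radius up to which this condition defines convex sets detects monotonicity and, on the orthant, sufficiency. It also bounds the number of corrector–predictor iterations from a well-centered starting point, including for some problems outside the Cartesian $P_*(\kappa)$ class.

The algorithm needs a lower bound on $\rho$, or an upper bound on $\omega$, as input. How to estimate these numbers from the data of a general problem remains open.
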